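\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}

\begin{document}

\title{Layering on a black box in almost linear time:\\ stationary ergodic sources, additive and edit distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that all that is known about a channel is that it carries a certain source to within distortion $D$ with high probability. For i.i.d.\ and $\psi$-mixing sources with additive distortion, Agarwal, Mitter and Sahai showed that such a channel carries bits at every rate below the rate-distortion function. Their codebook is exponentially large. Here, these rates are achieved with encoding and decoding time $n^{1+o(1)}$, for every stationary ergodic source on a finite alphabet and for a class of distortion measures which includes the additive ones and edit distance. The terminals share a random key of length $n^{1+o(1)}$, and the encoder has an oracle for the next-letter probabilities of the source. The decoder is told nothing about the source, the distortion measure or the channel. It follows that source-channel separation in unknown unicast networks with independent ergodic sources needs only almost linear additional computation. It also follows that, over every finite alphabet, the random-code capacity of the channel with a constant fraction of adversarial edits is achieved in almost linear time.
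\end{abstract}

\section{Introduction}

This paper is concerned with the amount of computation needed to turn a system which reproduces a source approximately into a system which carries bits reliably.

Let a channel $c$ reproduce a source $X$ within distortion $D$, except with vanishing probability. The channel is a black box. It may inspect its whole input before acting, and it may fail completely on any set of inputs which is improbable under the source. Agarwal, Mitter and Sahai \cite{AMS1,ASM} proved that if $X$ is i.i.d.\ and the distortion is additive, random codes communicate reliably over every such box at rates below the rate-distortion function $R_X(D)$. The codewords have the law of the source, so that \emph{behaviors are matched} and other users of the medium see no change. This gives a separation theorem for unknown unicast networks. These results were extended to $\psi$-mixing sources in \cite{AMS2}.

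The layer placed above the box in these papers stores and searches $2^{nR}$ codewords. The system being replaced may do no coding at all. It is thus left open whether the digital architecture is as good as the original one when computation is counted. For memoryless sources and additive distortion, the natural remedy is a secret permutation of the letters followed by a concatenated code \cite{Lipton,Smith,Forney}. In general, there are three obstacles.
\begin{itemize}
\item If the source has memory, permuting its letters changes its law. Further, the randomness available in a short block depends on a past which the receiver does not know.
\item The box can distribute its distortion unevenly over the blocks. An inner code of fixed rate then fails on some blocks and wastes capacity on the others.
\item If letters can be inserted and deleted, the receiver must first locate the blocks. Alignment by dynamic programming takes quadratic time.
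\end{itemize}

\emph{The following results are proved.} In all of them, alphabets are finite, the terminals share a random key which the channel does not see, and the encoder can query the next-letter probabilities of the source.
\begin{itemize}
\item For each rate $R$ there is one code, running in time $n^{1+o(1)}$, whose output has exactly the law $\mu^n$ of whichever source it is given. Roughly, for outputs of length $O(n)$, it succeeds whenever $\log 1/\mu^n(x)$ exceeds an empirical conditional entropy of the input $x$ given the output by more than $nR$ (Theorem \ref{basic}).
\item For every stationary ergodic source, and every distortion measure in a class containing the additive ones and edit distance, this code achieves all rates below $R_X(D)$ over all black boxes. Here $D$ is any level above the least attainable distortion. No larger rate can be guaranteed, whatever the running time (Theorem \ref{sep}).
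\item The same holds for all flows at once in an unknown unicast network with independent sources of this kind (Theorem \ref{multi}).
\item If an adversary may make any $Dn$ edits after seeing the codeword, the code achieves the exact random-code capacity, for every $D>0$ and every alphabet, including the binary one (Theorem \ref{worst}). The capacity is identified as a limit, not in closed form.
\end{itemize}

Rates defined by the individual input and output sequences were studied by Lomnitz and Feder \cite{LF}. They show that rate functions of the form $\frac1n\log(q(x|y)/\mu^n(x))$ are attainable by random coding, and they set decoding complexity aside. Theorem \ref{basic} attains such rate functions efficiently, for blockwise $q$ and unknown alignment. Bauwens and Zimand \cite{BZ} give universal codes with shared randomness for general adversarial channels. Their encoder is efficient, but their decoder depends on the channel and is efficient only for restricted classes. Separation for independent memoryless sources over memoryless unicast networks is proved in \cite{Tian}.

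Matching of behaviors is the requirement of perfectly secure steganography, whose capacity for memoryless sources was found by Wang and Moulin \cite{WM}. Rates for stationary ergodic sources have recently been obtained for noiseless and for memoryless substitution channels \cite{He,Li}. Pseudorandom codes \cite{CG,GM} give efficient schemes which withstand substitutions or edits. Under cryptographic assumptions their keys are reusable, which the key here is not, but they are not shown to reach $R_X(D)$.

For adversarial edits, efficient constructions are known with redundancy optimal up to constant or logarithmic factors \cite{Haeupler,CJLW}, and with nearly optimal rate over large alphabets \cite{HS}. Efficient capacity-achieving codes are known for random deletions and repetitions \cite{PLW}. To our knowledge, Theorem \ref{worst} gives the first polynomial-time codes which achieve the random-code capacity for adversarial edits over a fixed alphabet.

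Several tools are borrowed. The staircase of Reed--Solomon codes is that of Hassani and Urbanke \cite{HU}, who used it with polar codes. Sampling a source subject to a hash value goes back at least to \cite{HLA}, and ordering candidates by short, fast programs to Levin \cite{Levin}. That randomness or indexing makes alignment easier is used in \cite{AK,HRS}. The additions made here are an exact embedding whose depth varies from block to block without the receiver being told, and a search which aligns the output without reference to any distortion measure.

\section{Outline of the paper}

Section \ref{notation} fixes notation and the model of computation. The code is constructed and analyzed in Section \ref{secbasic}. Section \ref{secsep} shows that it achieves the rate-distortion function and derives the separation theorem, which is carried to networks in Section \ref{secmulti}. Adversarial and ergodic channels are treated in Section \ref{secother}. Section \ref{secrecap} concludes.

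\section{Basic notation and definitions}\label{notation}

Logarithms are to base $2$. $\X$ and $\Y$ are finite sets with $|\X|\ge2$, and $\kappa\triangleq\lceil\log|\X|\rceil$. $\Y^*$ is the set of finite words over $\Y$, and $|y|$ is the length of $y$.

A \emph{source} is a sequence $X=\langle X^n\rangle_1^\infty$, where $X^n$ has law $\mu^n$ on $\X^n$. No relation among the $\mu^n$ is assumed unless the source is called stationary. A \emph{channel} is a sequence $c=\langle c^n\rangle_1^\infty$ of arbitrary transition probabilities $c^n:\X^n\to\mathbb P(\Y^*)$. Its output is denoted by $Y$, and need not have length $n$.

A \emph{random code} of rate $R$ has $2^{\lfloor nR\rfloor}$ messages. Its encoder and decoder share a random key, and each may toss private coins. Given the channel input, the channel output is independent of the key and the coins. The code is \emph{reliable} over a set $\A$ of channels if its error probability tends to zero uniformly over messages and over $c\in\A$. The \emph{capacity} of $\A$ is the supremum of the rates of reliable random codes, with no limit on computation.

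Time is measured on a random access machine. The encoder has an oracle which returns the law of the next letter under $\mu^n$, given any prefix of positive probability. An oracle call, an operation on real numbers, and a uniform draw from $[0,1]$ each count as one step. Real numbers are needed only for exact sampling at the encoder.

Next, the empirical quantity which governs the code is defined. Let $\ell\ge2$, $n\ge\ell$, $x\in\X^n$ and $y\in\Y^*$. An \emph{$\ell$-alignment} is a pair of factorizations into \emph{pieces},
\[
x=x_1\cdots x_m,\qquad y=y_1\cdots y_m,\qquad 1\le|x_j|\le\ell,\qquad m\le 2n/\ell,
\]
where the $y_j$ may be empty. Its \emph{cost} is $m$ times the conditional entropy of $x_j$ given $y_j$ for a uniformly random index $j$. Equivalently, the cost is the minimum of $\sum_j\log 1/q(x_j|y_j)$ over transition probabilities $q$. Let $K_\ell(x|y)$ be the least cost of an $\ell$-alignment, and put
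\begin{equation}
J_\ell(x,y)\triangleq\frac1n\left[\log\frac1{\mu^n(x)}-K_\ell(x|y)\right].
\end{equation}

\section{Basic theorem}\label{secbasic}

The code used in all later sections is constructed here. No distortion measure is involved yet.

\subsection{Basic theorem and its proof}

\begin{thm}\label{basic}
Let $0<R<\log|\X|$. There is a random code of rate $R$, depending only on $R$, $\X$ and $\Y$, with the following properties.
\begin{enumerate}
\item[(a)] For every source given by its oracle, and every message, the encoder output $X^n$ has law exactly $\mu^n$.
\item[(b)] The key length, the encoding time and the decoding time are $n^{1+o(1)}$. The decoder does not use the oracle.
\item[(c)] For every $\ell\ge2$ there is a sequence $\delta_n\to0$ such that, for every source, channel and message,
\[
\Pr\left(\text{error},\ \ |Y|\le\ell n,\ \ J_\ell(X^n,Y)\ge R+(\kappa+14)\frac{\log\ell}{\ell}\right)\le\delta_n .
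\]
\end{enumerate}
\end{thm}

\begin{proof}
Put
\[
t=\lceil(\log n)^{1/4}\rceil,\quad b=t^3,\quad s=t^2+t,\quad L=\kappa t,\quad P=t^7,\quad W=t^{12}.
\]
Note that $2^{O(b)}=n^{o(1)}$, and that $e^{-at^5}$ decays faster than every power of $n$ for fixed $a>0$. All asymptotic estimates are uniform over sources, channels and messages, with $\X,\Y,R,\ell$ fixed. It is assumed that $n$ is large. For the finitely many $n$ at which the construction is undefined, the encoder just samples the source.

Cut the $n$ positions into $G=\lfloor n/t^{11}\rfloor$ consecutive \emph{groups} and a remainder of fewer than $t^{11}$ letters. Each group consists of $tP$ consecutive \emph{blocks} of $b$ letters. There are $N=GtP$ blocks, and $g(i)$ is the group of block $i$. With block $i$ are associated $L$ \emph{cells} $(i,l)$, $1\le l\le L$, where $l$ is called the \emph{layer}. Let $\U$ be a set of size $2^s$, and let $\F\subset\U$ be a field of size $2^{t^2}$.

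\medskip
\emph{Key generation:} The key consists of the following uniformly random choices. They are independent, except that the third depends on the second as indicated.
\begin{itemize}
\item For each block $i$, a table $h_i:\X^b\to\U^L$.
\item In each group, a set of $P$ blocks, called \emph{pilots}.
\item An ordered partition of all non-pilot blocks into \emph{classes} $\mathbb B_1,\dots,\mathbb B_T$ of size $P$, where $T=G(t-1)$.
\item For each cell, a permutation $\phi_{i,l}$ of $\U$.
\end{itemize}

\emph{Encoding:} For $L\le a\le T$, \emph{diagonal} $a$ consists of the $LP$ cells $(i,l)$ with $i\in\mathbb B_{a-l+1}$. Divide the message among the diagonals. Fill each diagonal with a codeword of a Reed--Solomon code over $\F$ of length $LP\le|\F|$ and dimension
\begin{equation}\label{dim}
\rho=\left\lceil\frac{nR}{t^2(T-L+1)}\right\rceil=(R+o(1))\,tP .
\end{equation}
Fill all other cells, including those of the pilots, with $0$. Let $z_{i,l}\in\F$ be the content of a cell. Put $u_{i,l}=\phi_{i,l}(z_{i,l})$ and $u_i=(u_{i,1},\dots,u_{i,L})$.

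The blocks $X_1,\dots,X_N\in\X^b$ are now generated in order. Let $\pi$ be the conditional law, under $\mu^n$, of block $i$ given the blocks already generated. For $x$ in the support of $\pi$, define the \emph{depth}
\[
k(x)=\max\left\{0,\ \min\left\{L,\ \left\lfloor\frac{\log(1/\pi(x))-t}{s}\right\rfloor\right\}\right\},
\]
and for $v\in\U^L$ define
\begin{equation}\label{dens}
f(v)=\sum_x\pi(x)\,2^{sk(x)}\,\mathbf 1\{v\text{ and }h_i(x)\text{ agree in the first }k(x)\text{ layers}\}.
\end{equation}
This is a probability density with respect to the uniform law on $\U^L$. With probability $\min\{1,f(u_i)\}$, put $v_i=u_i$. Otherwise, draw $v_i=v$ with probability proportional to $(f(v)-1)^+$. Then draw $X_i=x$ with probability proportional to the term of $x$ in $f(v_i)$. After the last block, draw the remaining letters from their conditional law under $\mu^n$.

\medskip
\emph{Guessing:} Fix a universal machine which simulates every other machine with polynomial overhead. For $x\in\X^b$ and a word $w\in\Y^*$ with $|w|\le W$, let $\lambda(x|w)$ be the length of the shortest binary program which prints $x$ on input $w$ within $2^b$ steps. If there is no such program shorter than $\kappa b$, put $\lambda(x|w)=\kappa b$. The \emph{$w$-order} lists $\X^b$ by increasing $\lambda(\cdot|w)$, with ties broken lexicographically. Fewer than $2^{\lambda(x|w)+1}$ words precede $x$ in this order.

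Take the first $x'$ in the $w$-order for which $h_i(x')$ agrees with $u_i$ in layers $1,\dots,l-1$. The \emph{guess} $\hat u_{i,l}(w)$ is layer $l$ of $h_i(x')$, or a fixed symbol if there is no such $x'$. The \emph{score} is
\[
S_i(w)=\#\{l:\hat u_{i,l}(w)=u_{i,l}\}.
\]
For a pilot, $u_{i,l}=\phi_{i,l}(0)$, so the decoder can compute the score. The word $w$ \emph{matches} group $g$ if the average of $S_i(w)$ over the pilots of $g$ is at least $1$.

\medskip
\emph{Decoding:} If $|Y|>tn$, declare an error. For $1\le p\le|Y|+1$, the \emph{window} $w_p$ consists of the $W$ letters of $Y$ starting at position $p$, or as many as remain. Let $\Lambda$ be the least power of two exceeding $tn$. The \emph{match matrix} is the $\Lambda\times\Lambda$ matrix with a one at $(g,p)$ if $w_p$ matches $g$, and zeros elsewhere. Its entries are computed only when read.

Search the dyadic squares of this matrix, starting with the whole matrix. To test a square of side $r$, read $rt^{23}$ of its entries, chosen independently and uniformly, and \emph{keep} the square if at least $t^5/2$ of the reads give a one. When a square of side $r>1$ is kept, test its four quarters. If more than $nt^{60}$ reads are needed in all, declare an error. For each group $g$, choose $\hat p_g$ to maximize the average pilot score among the kept unit squares $(g,p)$. If there are none, put $\hat p_g=1$.

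Now decode the diagonals in increasing order. For a cell $(i,l)$ of the current diagonal, each earlier layer of block $i$ either holds $0$ or lies on a diagonal already decoded. Use these values to form the guess for $(i,l)$ from the window $w_{\hat p_{g(i)}}$, and apply $\phi_{i,l}^{-1}$ to it. Accept the result if it lies in $\F$, and erase the cell otherwise. Decode the Reed--Solomon codeword from errors and erasures.

\medskip
\emph{Complexity:} The work on one block, one diagonal, or one entry of the match matrix takes $2^{O(b)}=n^{o(1)}$ steps. The key has $n^{o(1)}$ bits per block. This proves (b).

\medskip
\emph{Step 1: behaviors are matched.} Fix the message. Whatever the tables, pilots and classes, the $u_{i,l}$ are independent and uniform on $\U$. Given the tables and the earlier blocks, $v_i$ therefore has density $\min\{1,f\}+(f-1)^+=f$. The term of $x$ in (\ref{dens}) has average $\pi(x)$ over $\U^L$, so $X_i$ has law $\pi$. Thus $X^n$ has law $\mu^n$ for every value of the tables $h$. This proves (a). It also gives the first of the following facts. The other two hold because the permutations affect $X^n$ and $Y$ only through $u$.
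\begin{itemize}
\item[(F1)] $(X^n,Y)$ is independent of $h$.
\item[(F2)] $(u,h,X^n,Y)$ is independent of the pilots and classes.
\item[(F3)] Given $u,h,X^n,Y$, the pilots, the classes and the decoder's coins, the $\phi_{i,l}$ are independent, and each is uniform subject to $\phi_{i,l}(z_{i,l})=u_{i,l}$.
\end{itemize}

Next, fix $u_i$ and the earlier blocks, and let $h_i$ be random. The terms of $f(u_i)$ are independent, and the term of $x$ has mean $\pi(x)$. Its variance is zero if $k(x)=0$, and at most $\pi(x)^22^{sk(x)}\le2^{-t}\pi(x)$ otherwise. So $f(u_i)$ has mean $1$ and variance at most $2^{-t}$, and
\begin{equation}\label{couple}
\Pr(v_i\ne u_i)\le E(1-f(u_i))^+\le2^{-t/2}.
\end{equation}

To prove (c), put $\eta=(\log\ell)/\ell$ and work on the event that $|Y|\le\ell n$ and $J_\ell(X^n,Y)\ge R+(\kappa+14)\eta$. A bounded number of events of probability $o(1)$ will be discarded, and decoding will be shown to succeed on what remains.

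\medskip
\emph{Step 2: suitable windows give short programs.} It is claimed that there are positions $p_1\le\dots\le p_G$, determined by $(X^n,Y)$, such that the numbers $\lambda_i=\lambda(X_i|w_{p_{g(i)}})$ satisfy
\begin{equation}\label{short}
\sum_i\lambda_i\le K_\ell(X^n|Y)+(\kappa+13)\eta n+o(n).
\end{equation}

Take an $\ell$-alignment $(x_j,y_j)_{j\le m}$ of least cost. If $x_j$ is the first piece which starts in group $g$, put $p_g=|y_1\cdots y_{j-1}|+1$. Call $g$ \emph{long} if the $y_j$ of the pieces starting in $g$ have total length above $W$. There are at most $\ell n/W$ long groups, and their blocks contribute at most $\kappa t^{11}\ell n/W=o(n)$ to the sum. In any other group, all these $y_j$ lie inside $w_{p_g}$.

For each word $y'$ of length at most $\ell^3$ which occurs among the $y_j$, take a Huffman code for the pieces $x_j$ with $y_j=y'$. The table of these codes has size bounded in terms of $\ell$ and the alphabets. The codewords of all these pieces have total length at most $K_\ell(X^n|Y)+m$.

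A block in a group which is not long is printed by the following program. A header holds an interpreter, $\ell$, the table, the number of pieces lying wholly inside the block, the fewer than $2\ell$ letters of the block outside these pieces, and the position in the window at which their $y_j$ begin. The header has $O(\log t)$ bits, so all headers together have $o(n)$ bits. For each of these pieces, the program then gives $|y_j|$ in a prefix code with at most $2\log(|y_j|+1)+1$ bits. This is followed by the Huffman codeword of $x_j$ if $|y_j|\le\ell^3$, and by $x_j$ itself, in $\kappa\ell+1$ bits, otherwise. The running time is polynomial in $t$, hence below $2^b$.

At most $n/\ell^2$ pieces have $|y_j|>\ell^3$. By concavity, and since $m\log(1+\ell n/m)$ increases with $m$, the lengths $|y_j|$ take at most $(2n/\ell)(4\log\ell+1)$ bits in all. Apart from headers, the excess over $K_\ell(X^n|Y)$ is therefore at most
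\[
\frac{2n}{\ell}+\frac{(\kappa\ell+1)n}{\ell^2}+\frac{2n}{\ell}(4\log\ell+1)\le(\kappa+13)\eta n .
\]
This proves (\ref{short}).

\medskip
\emph{Step 3: these windows have a large score.} Let $\sigma_i=\log1/\pi(X_i)$ and $k_i=k(X_i)$, with the law $\pi$ used for block $i$. For $a\ge0$, $\Pr(\sigma_i>\kappa b+a)\le|\X|^b2^{-\kappa b-a}\le2^{-a}$, so $E(\sigma_i-\kappa b)^+\le2$. The remaining letters contribute at most $\kappa t^{11}$ to the expectation of $\log1/\mu^n(X^n)$. By Markov's inequality, outside an event of probability $o(1)$,
\begin{equation}\label{cap}
\sum_i\min\{\sigma_i,\kappa b\}\ge\log\frac1{\mu^n(X^n)}-o(n).
\end{equation}

Put $a_i=\lceil(\lambda_i+1+t)/s\rceil$. Call block $i$ \emph{bad} in either of two cases: if $v_i\ne u_i$; or if $a_i<L$ and, for some $x'$ preceding $X_i$ in the $w_{p_{g(i)}}$-order, $h_i(x')$ agrees with $h_i(X_i)$ in the first $a_i$ layers. By (F1), given $(X^n,Y)$, the second case has probability at most $2^{\lambda_i+1}2^{-sa_i}\le2^{-t}$. By (\ref{couple}) and Markov's inequality, it may be assumed that at most $N/t$ blocks are bad.

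If block $i$ is not bad, $u_i$ agrees with $h_i(X_i)$ in the first $k_i$ layers. For $a_i<l\le k_i$, the first candidate consistent with layers $1,\dots,l-1$ is then $X_i$ itself, and the guess is right. So the score is at least $k_i-a_i$. For a bad block it is trivially at least $k_i-a_i-L$. Since $Ls\ge\kappa b$, the definitions give
\[
k_i-a_i\ge\frac{\min\{\sigma_i,\kappa b\}-\lambda_i}{s}-4 .
\]
Now use (\ref{short}), (\ref{cap}), the assumption on $J_\ell$, and $n/s=(1+o(1))tN$. This gives
\begin{equation}\label{score}
\sum_iS_i(w_{p_{g(i)}})\ge(R+\eta-o(1))\,tN .
\end{equation}

\medskip
\emph{Step 4: the match matrix is sparse.} Fix the tables, the pilots, and a word $w$ with $|w|\le W$. Reveal the $u_{i,l}$ one at a time, in lexicographic order. Each guess is determined before the symbol it guesses is revealed, and that symbol is uniform. So the guesses are right independently, each with probability $2^{-s}$. Hence $w$ matches different groups independently, each with probability at most $2^{LP}2^{-sP}\le2^{-P}$. The probability that \emph{some} word of length at most $W$ matches $W$ or more groups is at most
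\[
(W+1)\,|\Y|^W\,G^W\,2^{-PW}=o(1).
\]
Discard this event. Then, whatever the channel has produced, each column of the match matrix has fewer than $W$ ones.

\medskip
\emph{Step 5: the search finds nearly all useful matches.} If a square of side $r$ has at least $rt^{-18}$ ones, the expected number of ones read in its test is at least $t^5$. If it has fewer than $rt^{-18}/8$ ones, this number is at most $t^5/8$. By the Chernoff bound, a test keeps a square of the first kind, and rejects one of the second kind, except with probability $e^{-t^5/8}$. There are fewer than $2\Lambda^2$ dyadic squares, so it may be assumed that all tests behave in this way.

By Step 4, at most $8W\Lambda t^{18}/r$ squares of side $r$ are kept. Testing their quarters takes at most $16W\Lambda t^{41}=O(nt^{54})$ reads. There are $1+\log\Lambda=O(t^4)$ values of $r$, so the limit of $nt^{60}$ reads is not reached.

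Call $g$ \emph{missed} if the entry $(g,p_g)$ is a one but is not kept. This entry then lies in some dyadic square, of side $r$ say, which has fewer than $rt^{-18}$ ones. Since $p_g$ is nondecreasing, the entries $(g,p_g)$ meet at most $2\Lambda/r$ squares of side $r$. Summing over $r$, the number of missed groups is at most
\begin{equation}\label{missed}
(1+\log\Lambda)\,2\Lambda t^{-18}=O(nt^{-13})\le G/t .
\end{equation}

\medskip
\emph{Step 6: the chosen windows have a large score.} Let $\bar S_g(p)$ be the average of $S_i(w_p)$ over all blocks of group $g$. By (F2), the pilots are independent of all these scores. Hoeffding's inequality holds for sampling without replacement \cite{Hoeffding}. So, except with probability $2\Lambda^2e^{-2P/L^2}=o(1)$, the pilot average is within $1$ of $\bar S_g(p)$ for all $g$ and $p$.

If $(g,p_g)$ is kept, it follows that $\bar S_g(\hat p_g)\ge\bar S_g(p_g)-2$. If the entry $(g,p_g)$ is a zero, then $\bar S_g(p_g)\le2$, and the same inequality holds. By (\ref{missed}), the missed groups contain at most $N/t$ blocks. There are $N/t$ pilots, and no block scores more than $\kappa t$. The total loss relative to (\ref{score}) is thus $O(N)$, and
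\[
\sum_{i\text{ not a pilot}}S_i(w_{\hat p_{g(i)}})\ge(R+\eta-o(1))\,tN .
\]
Let $\theta_l$ be the fraction of non-pilot blocks whose layer $l$ is guessed rightly from the chosen window. Then $\sum_l\theta_l\ge(R+\eta-o(1))t$.

\medskip
\emph{Step 7: every diagonal is decoded.} The chosen windows, and the guesses made from them with the true earlier layers, are functions of $u,h,Y$, the pilots and the decoder's coins. Given these, the partition into classes is uniform, by (F2). Except with probability $TLe^{-2P/t^2}=o(1)$, the fraction of right guesses in layer $l$ is at least $\theta_l-1/t$ for every class and every $l$. A diagonal uses each layer once, with one whole class for each layer. So it has at least
\[
P\sum_l(\theta_l-1/t)\ge(R+\eta-o(1))\,tP
\]
right guesses, all of which are accepted.

By (F3), wrong guesses are accepted independently, each with probability $(|\F|-1)/(|\U|-1)\le2^{-t}$. The probability that some diagonal has $P$ or more accepted wrong guesses is at most $T(eL2^{-t})^P=o(1)$.

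A Reed--Solomon code of dimension $\rho$ is decoded correctly if the number of right symbols exceeds the number of wrong, unerased symbols by at least $\rho$. By (\ref{dim}), this holds on every diagonal for large $n$. By induction on the diagonals, the decoder does use the true earlier layers, and it recovers the message. This proves (c).
\end{proof}

\subsection{Comments}

In block $i$, the layers up to $a_i$ serve to identify the block, and the layers beyond $k_i$ need not have been embedded. The layers in between carry information. The first limit is set by the channel, and the second by the source. The receiver is told neither, since a wrong guess nearly always becomes an erasure. The diagonals then make only the \emph{average} of $k_i-a_i$ matter. This removes the first two obstacles of the introduction.

The third is removed by Step 4. A short piece of the output can predict the masked symbols of only a few groups. This is true even if the source is highly repetitive.

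\section{Universal source-channel separation in almost linear time}\label{secsep}

It is now shown that a guarantee on distortion forces $J_\ell$ to be large.

\subsection{Some notation}

A function $d:\X^*\times\Y^*\to[0,\infty]$ is a \emph{splittable} distortion measure if there is a constant $\gamma\ge1$ such that the following hold for all words.
\begin{itemize}
\item[(D1)] $d(xx',yy')\le d(x,y)+d(x',y')$.
\item[(D2)] Given $x,x',y$, there is a factorization $y=y'y''$ with $d(x,y')+d(x',y'')\le d(xx',y)+\gamma$.
\item[(D3)] $|y|\le\gamma(|x|+d(x,y))$, and every letter of $\X$ is at finite distortion from some word.
\end{itemize}
An additive distortion measure with finite letter costs, taken to be infinite on words of unequal length, is splittable. So is edit distance, the least number of insertions, deletions and substitutions which turn $x$ into $y$: for (D2), cut an optimal sequence of edits at the end of $x$. So is the number of deletions, taken to be infinite if $y$ is not a subsequence of $x$.

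As in \cite{AMS1}, a set $\A$ of channels \emph{directly communicates} $X$ within distortion $D$ if, with input $X^n$,
\[
\sup_{c\in\A}\Pr\big(d(X^n,Y)>nD\big)\to0 .
\]

For a law $p$ on $\X^\ell$, put
\[
R_\ell(p,D)\triangleq\frac1\ell\inf\{I(A;B):A\sim p,\ E\,d(A,B)\le\ell D\},
\]
where $B$ takes finitely many values in $\Y^*$ and $\inf\emptyset=\infty$. The rate-distortion function of a stationary source is $R_X(D)\triangleq\inf_\ell R_\ell(\mu^\ell,D)$. For additive $d$ this is the usual one \cite[Section 9.8]{Gallager}. Put $D_{\min}\triangleq\inf\{D:R_X(D)<\infty\}$.

Each $R_\ell(\mu^\ell,\cdot)$ is convex. It does not increase when $\ell$ is replaced by a multiple, as is seen from (D1) by applying a test channel independently to consecutive pieces. Passing to common multiples shows that $R_X$ is convex, and hence continuous on $(D_{\min},\infty)$.

A source is called \emph{$(\ell,p)$-regular} if, for each $n$, there is a fixed cutting of $X^n$ into pieces of length $\ell$ and $O(1)$ single letters with the following property. The empirical law $\hat p$ of the pieces of length $\ell$ is almost surely supported in the support of $p$, and tends to $p$ in probability.

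The type covering lemma \cite{CK} will be used. Given a joint type of length $k$ on fixed finite alphabets, with mutual information $I$, there is a set of at most $k^{O(1)}2^{kI}$ sequences such that every sequence in the type class of the first marginal has this joint type with one of them. Let $V$ be a test channel between these alphabets and $\hat p$ a type. Round $\hat pV$ to a joint type with the same first marginal and no larger support. This gives:
\begin{itemize}
\item[(C)] A sequence of $k$ pieces of type $\hat p$ can be described in $k(I(\hat p,V)+o(1))$ bits and reproduced with total distortion at most $k(E_{\hat pV}d+o(1))$. The terms $o(1)$ vanish as $k\to\infty$, uniformly in $\hat p$ and $V$.
\end{itemize}

\subsection{Source-channel separation}

\begin{thm}[Separation in almost linear time]\label{sep}
Let $X$ be a stationary ergodic source on a finite alphabet, given by its oracle. Let $d$ be splittable and $D>D_{\min}$. Let $\A$ directly communicate $X$ within distortion $D$.
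\begin{enumerate}
\item[(i)] For $0<R<R_X(D)$, the code of Theorem \ref{basic} is reliable over $\A$.
\item[(ii)] For every $R>R_X(D)$, some channel directly communicates $X$ within distortion $D$ and has capacity at most $R$.
\item[(iii)] Let $X'$ be a stationary ergodic source on a finite alphabet, with a splittable distortion measure and a level $D'>D'_{\min}$. If $R_{X'}(D')<R_X(D)$, then a source code followed by the code of Theorem \ref{basic} communicates $X'$ within distortion $D'$ over $\A$, in total time $n^{1+o(1)}$.
\end{enumerate}
\end{thm}

Two lemmas are needed. The first is a standard device for sources which are not totally ergodic \cite[Section 9.8]{Gallager}.

\begin{lem}\label{regular}
A stationary ergodic source is $(\ell,\mu^\ell)$-regular for every $\ell$.
\end{lem}

\begin{proof}
Let $k=\lfloor(n-\ell)/\ell^2\rfloor$. Cut $X^n$ into $\ell$ runs, each made of $k$ pieces of length $\ell$ and one single letter, followed by fewer than $\ell^2$ single letters. Let $\tau$ be the shift, and let $F$ be the indicator that the process begins with a given word of length $\ell$. By the ergodic theorem, $k^{-1}\sum_{j<k}F\circ\tau^{j\ell}$ converges in $L^1$ to a $\tau^\ell$-invariant function $F^*$. By stationarity, the frequency of the word in run $r$, $0\le r<\ell$, differs by $o(1)$ in $L^1$ from $F^*\circ\tau^{r(k\ell+1)}=F^*\circ\tau^r$. The average of these $\ell$ functions is $\tau$-invariant, and so equals $EF$.
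\end{proof}

\begin{lem}\label{cost}
Let $d$ be splittable, $\ell\ge2$, $D\ge0$ and $\epsilon>0$, and let $X$ be $(\ell,p)$-regular. With probability tending to one, every $y$ with $d(X^n,y)\le nD$ satisfies
\[
\frac1nK_\ell(X^n|y)\le\frac{H(p)}\ell-R_\ell\Big(p,D+\frac{2\gamma}\ell\Big)+\epsilon .
\]
\end{lem}

\begin{proof}
The given cutting has $m=n/\ell+O(1)$ pieces. By repeated use of (D2), $y$ has a factorization with $\sum_jd(x_j,y_j)\le nD+\gamma m$. Let $Q$ be the empirical law of the pairs $(x_j,y_j)$ with $|x_j|=\ell$. Its first marginal is $\hat p$, and $E_Qd\le\ell D+\gamma+o(1)$.

By regularity, $p=(1-\alpha)\hat p+\alpha p'$ for some law $p'$, where $\alpha$ depends only on $X^n$ and tends to zero in probability. By (D1) and (D3), each word of $\X^\ell$ can be assigned a fixed reproduction at finite distortion. Let $Q'$ be the joint law of a word drawn from $p'$ and its reproduction. The law $(1-\alpha)Q+\alpha Q'$ has first marginal $p$. For large $n$ and small $\alpha$, its mean distortion is at most $\ell D+2\gamma$. Conditional entropy is nonnegative and concave in the joint law, so
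\[
(1-\alpha)H_Q(A|B)\le H(p)-\ell R_\ell(p,D+2\gamma/\ell).
\]
Finally, take for $q$ the conditional law under $Q$, mixed with weight $1/n$ with the uniform law on single letters. This shows that the alignment has cost at most $(n/\ell)H_Q(A|B)+O(\log n)$. Since $H_Q(A|B)\le\kappa\ell$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
(i) Let $H$ be the entropy rate of $X$, and put $\epsilon=(R_X(D)-R)/5$. Choose $\ell\ge\max\{2,\gamma(1+D)\}$ so large that
\[
\frac{H(\mu^\ell)}\ell\le H+\epsilon,\qquad R_X\Big(D+\frac{2\gamma}\ell\Big)\ge R_X(D)-\epsilon,\qquad(\kappa+14)\frac{\log\ell}\ell\le\epsilon .
\]
The encoder output has the law of the source. Hence $d(X^n,Y)\le nD$ with probability tending to one, uniformly over $\A$ and over messages. On this event $|Y|\le\ell n$, by (D3). By the Shannon--McMillan theorem, $\frac1n\log1/\mu^n(X^n)\ge H-\epsilon$ with probability tending to one. By Lemmas \ref{regular} and \ref{cost}, again with probability tending to one uniformly,
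\[
J_\ell(X^n,Y)\ge R_X(D)-4\epsilon=R+\epsilon .
\]
Theorem \ref{basic}(c) now applies.

(ii) and (iii) It is enough to construct, for each $R>R_X(D)$, a deterministic source code of rate $R$ which runs in linear time and exceeds distortion $nD$ with vanishing probability. Its encoder followed by its decoder is a channel with at most $2^{nR}$ outputs, which gives (ii). Such a code for $X'$, at a rate between $R_{X'}(D')$ and $R_X(D)$, gives (iii), because the error bound in (i) holds for every message.

By continuity of $R_X$, there are $\ell$ and a test channel $V$ with finitely many outputs such that $I(\mu^\ell,V)<\ell R$ and $E_{\mu^\ell V}d<\ell D$. Cut $X^n$ as in Lemma \ref{regular}. Describe the pieces of length $\ell$ in batches of $k$ by means of (C), where $k$ is a large constant. Describe the $O(1)$ remaining letters literally, and reproduce them at finite distortion. Only a finite table is needed, so the time is linear.

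The function $I(\cdot,V)$ is concave and continuous, mean distortion is linear in the type, and the average type of the batches tends to $\mu^\ell$. So, with probability tending to one, the description has fewer than $\lfloor nR\rfloor$ bits and, by (D1), the distortion is at most $nD$. If the description is too long, a fixed one is used instead.
\end{proof}

\subsection{Comments}

A channel in $\A$ may be the composition of an encoder, a physical channel and a decoder. The new layer leaves the law of every signal inside this composition unchanged, so the consumption of channel resources is unchanged too.

Take $X'=X$ in (iii), with an additive or edit distortion. Then $R_X$ is convex and vanishes for large $D$, so it decreases strictly where it is positive. Thus, if $R_X(D)>0$, a system which attains distortion $D$ can be turned into a separation architecture which attains any $D'>D$, at an added cost of $n^{1+o(1)}$ steps.

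The channel code does not depend on $d$ or $D$. It is reliable as soon as the box meets \emph{some} splittable fidelity criterion with $R_X(D)>R$, and the terminals need not know which.

\section{Generalization to the unicast multi-user setting}\label{secmulti}

There are finitely many users, and a source $X_{ij}$ is sent from user $i$ to user $j$. A medium, together with the modems attached to it, is a sequence of transition probabilities from $\prod_{ij}\X_{ij}^n$ to $\prod_{ij}\Y_{ij}^*$. Relaying and feedback may take place inside it. A set $\A$ of media directly communicates the sources within distortions $D_{ij}$ if each probability of excess distortion tends to zero uniformly over $\A$.

\begin{thm}[Separation in almost linear time: multi-user setting]\label{multi}
Let the sources $X_{ij}$ be mutually independent. Let each be stationary ergodic on a finite alphabet and given by its oracle, with a splittable distortion measure and a level $D_{ij}$ above its $D_{\min}$. Let $\A$ directly communicate them within distortions $D_{ij}$, and let each pair $(i,j)$ have an independent key.

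Then all rates $0<R_{ij}<R_{X_{ij}}(D_{ij})$ are reliably achieved at once over $\A$, with $n^{1+o(1)}$ additional steps at each user, and the joint law of the inputs to the medium is unchanged. Part (iii) of Theorem \ref{sep} also holds for all pairs at once.
\end{thm}

\begin{proof}
Let each pair use the code of Theorem \ref{basic}. A pair with nothing to send just samples its source. For every choice of messages, the encoder outputs are independent and have the laws of the sources, so their joint law is the original one.

Fix a pair $(i,j)$. The other inputs are independent of its key and its input. Averaging over them turns each medium into a channel from $\X_{ij}^n$ to $\Y_{ij}^*$. The set of these channels directly communicates $X_{ij}$ within distortion $D_{ij}$. Apply Theorem \ref{sep} to each pair, and use the union bound.
\end{proof}

\section{Other applications}\label{secother}

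In the following two channel coding problems, the source is only a means of choosing the input law.

\subsection{Adversarial insertions and deletions}

Let $d$ be splittable, and suppose that every letter has a reproduction at distortion zero. Let $\A_D$ be the set of all channels whose output satisfies $d(x,Y)\le nD$ for \emph{every} input $x\in\X^n$. For edit distance, this is an adversary who reads the codeword and then makes at most $Dn$ edits. Put $C_\ell(D)\triangleq\sup_pR_\ell(p,D)$.

\begin{thm}\label{worst}
For such $d$ and every $D>0$, the capacity $C(D)$ of $\A_D$ under random codes satisfies
\[
C_\ell(D)-O\Big(\frac{\log\ell}\ell\Big)\le C(D)\le C_\ell(D),
\]
where the implied constant depends on $|\X|$, $\gamma$ and $D$. Every positive rate below $C(D)$ is achieved by a random code whose key length, encoding time and decoding time are $n^{1+o(1)}$.
\end{thm}

\begin{proof}
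Each $C_\ell$ is convex and nonincreasing on $[0,\infty)$, with values in $[0,\kappa]$. So it is Lipschitz on $[D/2,\infty)$ with constant $2\kappa/D$.

Let $\ell\ge\max\{2,\gamma(1+D)\}$, and let $p$ be a law on $\X^\ell$. Take the source made of $\lfloor n/\ell\rfloor$ independent pieces of law $p$, followed by fixed letters. Its oracle is a finite table. It is $(\ell,p)$-regular, and $\frac1n\log1/\mu^n(X^n)\to H(p)/\ell$ in probability. By Lemma \ref{cost}, the code of Theorem \ref{basic} is reliable over $\A_D$ at all positive rates below
\[
R_\ell(p,D+2\gamma/\ell)-(\kappa+14)(\log\ell)/\ell .
\]
Optimize over $p$ and use the Lipschitz bound. All positive rates below $C_\ell(D)-O((\log\ell)/\ell)$ are thus achieved in time $n^{1+o(1)}$.

For the upper bound, fix any $\ell$ and $0<\epsilon<D/2$. For each $p$, choose a test channel with mean distortion at most $\ell(D-\epsilon)$ and mutual information at most $\ell(C_\ell(D-\epsilon)+\epsilon)$. Whenever its distortion exceeds a large constant $M$, replace its output by a reproduction at distortion zero. This has probability at most $\beta=\ell D/M$. The mutual information rises by at most $h_2(\beta)+\beta\kappa\ell$, where $h_2$ is the binary entropy function, and this is below $\epsilon$ for large $M$. By (D3), all outputs now lie in one finite set which does not depend on $p$.

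Apply (C) to the $\lfloor n/\ell\rfloor$ pieces of the input, with the test channel chosen for their type, and reproduce the remaining letters at distortion zero. For large $n$ this is a deterministic channel which meets the constraint of $\A_D$ and has at most $2^{n(C_\ell(D-\epsilon)+3\epsilon)}$ outputs. For each value of the key and the decoder's coins, no more than this many messages can be decoded correctly. So $C(D)\le C_\ell(D-\epsilon)+3\epsilon$, and $\epsilon\to0$ gives $C(D)\le C_\ell(D)$.

By the upper bound, the rates achieved in the first part approach $C(D)$ as $\ell\to\infty$.
\end{proof}

\subsection{Ergodic channels with synchronization errors}

Let $(X(k),Z(k))_{k\ge1}$ be a stationary ergodic process, where $X(k)\in\X$ and $Z(k)$ lies in a finite subset of $\Y^*$. Consider a channel which, with input $X^n$, produces the concatenation $Z(1)\cdots Z(n)$ with no separators. The deletion channel with an ergodic Markov input is an example.

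\begin{thm}
Given the oracle of $X$, the code of Theorem \ref{basic} is reliable over this channel at every positive rate below $\limsup_\ell\frac1\ell I(X^\ell;Z(1)\cdots Z(\ell))$.
\end{thm}

\begin{proof}
Apply Lemma \ref{regular} to the process of pairs, and cut the output at the true boundaries. With probability tending to one,
\[
K_\ell(X^n|Y)\le\frac n\ell H(X^\ell\mid Z(1)\cdots Z(\ell))+o(n).
\]
Let $H$ be the entropy rate of $X$. By the Shannon--McMillan theorem, with probability tending to one,
\[
J_\ell(X^n,Y)\ge\frac1\ell I(X^\ell;Z(1)\cdots Z(\ell))-\Big(\frac{H(X^\ell)}\ell-H\Big)-o(1).
\]
For large $\ell$, the term in parentheses is small and $|Y|\le\ell n$ always holds. Theorem \ref{basic}(c) completes the proof.
\end{proof}

\section{Discussion and recapitulation}\label{secrecap}

A black box with a fidelity guarantee was known to be worth $R_X(D)$ reliable bits per letter, for $\psi$-mixing sources and additive distortion. It has been shown that one code extracts these bits in almost linear time, for all stationary ergodic sources on finite alphabets and all splittable distortion measures. The code matches behaviors exactly, and so it applies unchanged to unicast networks with independent sources.

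The results are asymptotic. The overheads decay only like negative powers of $\log n$, and the factor $n^{o(1)}$ is large, so no claim is made about practical block-lengths. The key is longer than the message and is used once. For sources which are not stationary and ergodic, Theorem \ref{basic} still holds, but it is not claimed to reach the rate-distortion function. It would be of interest to know whether, for Markov sources and edit distance, the block-length can be made polynomial in the reciprocal of the gap to $R_X(D)$.

\begin{thebibliography}{99}

\bibitem{AMS1} M. Agarwal, S. Mitter, and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part I: i.i.d.\ sources, \emph{Commun. Inf. Syst.} 17 (2017), no.~4; arXiv:1703.05346.

\bibitem{AMS2} M. Agarwal, S. Mitter, and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part II: stationary sources satisfying $\psi$-mixing criterion, \emph{Commun. Inf. Syst.} 17 (2017), 219--247.

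\bibitem{ASM} M. Agarwal, A. Sahai, and S. Mitter, Coding into a source: a direct inverse rate-distortion theorem, arXiv:cs/0610142, 2006.

\bibitem{AK} A. Andoni and R. Krauthgamer, The smoothed complexity of edit distance, \emph{ACM Trans. Algorithms} 8 (2012).

\bibitem{BZ} B. Bauwens and M. Zimand, Universal codes in the shared-randomness model for channels with general distortion capabilities, arXiv:2007.02330, 2020.

\bibitem{CJLW} K. Cheng, Z. Jin, X. Li, and K. Wu, Deterministic document exchange protocols, and almost optimal binary codes for edit errors, arXiv:1804.05776, 2018.

\bibitem{CG} M. Christ and S. Gunn, Pseudorandom error-correcting codes, \emph{CRYPTO}, 2024.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{Forney} G. D. Forney, \emph{Concatenated Codes}, MIT Press, 1966.

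\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{GM} N. Golowich and A. Moitra, Edit distance robust watermarks via indexing pseudorandom codes, \emph{NeurIPS}, 2024.

\bibitem{Haeupler} B. Haeupler, Optimal document exchange and new codes for insertions and deletions, arXiv:1804.03604, 2018.

\bibitem{HRS} B. Haeupler, A. Rubinstein, and A. Shahrasbi, Near-linear time insertion-deletion codes and $(1+\varepsilon)$-approximating edit distance via indexing, \emph{STOC}, 2019.

\bibitem{HS} B. Haeupler and A. Shahrasbi, Synchronization strings: codes for insertions and deletions approaching the Singleton bound, \emph{STOC}, 2017.

\bibitem{HU} S. H. Hassani and R. Urbanke, Universal polar codes, arXiv:1307.7223, 2013.

\bibitem{He} H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu, Fundamental trade-offs in multi-bit watermarking of stochastic processes, arXiv:2605.08826, 2026.

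\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{HLA} N. Hopper, J. Langford, and L. von Ahn, Provably secure steganography, \emph{CRYPTO}, 2002.

\bibitem{Levin} L. A. Levin, Universal sequential search problems, \emph{Probl. Inf. Transm.} 9 (1973), 265--266.

\bibitem{Li} X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, and J. Hu, Watermark forensics for generative models: an information-theoretic perspective, arXiv:2607.13003, 2026.

\bibitem{Lipton} R. J. Lipton, A new approach to information theory, \emph{STACS}, 1994.

\bibitem{LF} Y. Lomnitz and M. Feder, Communication over individual channels -- a general framework, arXiv:1203.1406, 2012.

\bibitem{PLW} F. Pernice, R. Li, and M. Wootters, Efficient near-optimal codes for general repeat channels, arXiv:2201.12746, 2022.

\bibitem{Smith} A. Smith, Scrambling adversarial errors using few random bits, optimal information reconciliation, and better private codes, \emph{SODA}, 2007.

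\bibitem{Tian} C. Tian, J. Chen, S. Diggavi, and S. Shamai, Optimality and approximate optimality of source-channel separation in networks, arXiv:1004.2648, 2010.

\bibitem{WM} Y. Wang and P. Moulin, Perfectly secure steganography: capacity, error exponents, and code constructions, \emph{IEEE Trans. Inform. Theory} 54 (2008), 2706--2722.

\end{thebibliography}

\end{document}
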